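\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Field}{\mathcal{F}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\omax}{\omega_{\mathrm{max}}}
\newcommand{\oav}{\omega_{\mathrm{av}}}

\title{Optimal Convergence Rates under Probability Constraints\\ with a Degenerate Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how fast a problem with one probability constraint can be solved from $n$ samples of the noise. We assume that the probability function has three bounded derivatives, that the Lagrangian is strongly convex in the decision, and that the constraint is active and regular at an interior solution. For finite differences, Andrieu, Cohen and V\'azquez-Abad obtained mean square errors of order $n^{-4/5}$, $n^{-8/11}$ and $n^{-2/3}$, according to the degeneracy of the threshold. We prove that no method does better in the worst case, even if it knows the constraint function and observes the noise. More generally, suppose that the constraint function has $s\ge1$ bounded derivatives in the decision and falls within $\eta$ of its threshold with probability $\mathrm{O}(\eta^{1/p})$, where $s$ and $p$ are integers. The minimax error is then of order $n^{-4p/(6p-1)}$, whatever $s$ is. When the error is averaged over linear perturbations of the cost and over the confidence level, its minimax order is $n^{-4p/(6p-s)}$ for $s<p$, $(\log n/n)^{4/5}$ for $s=p\ge2$, and $n^{-4/5}$ otherwise. A finite difference Arrow-Hurwicz algorithm attains all these orders. We also give a polynomial example in which this algorithm converges, whereas the convolution algorithm, started at a late index on the wrong side of a degenerate point, is trapped with high probability.
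\end{abstract}

\begin{description}
\item[Keywords.] Probability constraints, stochastic approximation, finite differences, minimax lower bounds, mollifiers
\end{description}

\section{Introduction}
\subsection{Probability Constraints and Their Gradients}
A probability constraint asks that a system work with a prescribed level of confidence. If $u$ is the decision, $\xi$ the noise, and $\theta(u,\xi)\le0$ the condition for safe operation, then the probability $P(u)$ of this condition must be at least $\pi$. When the law of $\xi$ is available only through samples, a gradient algorithm has to estimate $\nabla P$ from an indicator function, which cannot usefully be differentiated.

Andrieu, Cohen and V\'azquez-Abad \cite{ACV} proposed two estimates for use in a stochastic Arrow-Hurwicz algorithm. Approximation by Convolution (AC) smooths the indicator. Finite Differences (FD) compare its values at two nearby decisions for the same sample. Assuming that $P$ has three bounded derivatives, they found that the performance of FD depends on how $\theta(u,\cdot)$ meets its threshold \cite[\S\S4.2, 5.3]{ACV}. The mean square error (MSE) after $n$ iterations is of order
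\begin{itemize}
\item $n^{-4/5}$ if $\theta'_\xi\ne0$ at the threshold (their hypothesis (H3));
\item $n^{-8/11}$ if $\theta'_\xi$ may vanish there, but not together with $\theta''_{\xi^2}$ (their hypothesis (H4));
\item $n^{-2/3}$ with no such hypothesis.
\end{itemize}
Their analysis of AC, which assumes that $\theta(u,\xi)$ has a smooth density, gives $n^{-4/5}$. They concluded that AC should be the more robust method. This leaves open whether the exponents $8/11$ and $2/3$ reflect a defect of FD or a difficulty of the problem itself.

\subsection{Rates of an Algorithm vs.~Rates of a Problem}
The rates above come from the general theory of \cite{LY}, which converts orders of bias and variance into a rate for a given recursion. Dai \cite{Dai} proves results of the same kind for differences with common random numbers, and shows that they are sharp for that recursion. Numerical derivatives of nonsmooth sample criteria are studied in \cite{HMN}, and smoothing of probability constraints in \cite{KL,PLW}.

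Lower bounds valid for all methods are known in two neighbouring settings. The exponent $4/5$ is classical for kernel estimation \cite{Stone} and for binary response models \cite{Horowitz}, and we claim no novelty for it. The exponent $2/3$ is optimal when one sees only independent noisy values of a function \cite{PT,LLZ}. The latter bounds do not apply here: one sample of $\xi$ reveals the whole function $\theta(\cdot,\xi)$, which is much more information. We know of no earlier lower bound for a degenerate threshold, and of no earlier result on how smoothness in the decision offsets the degeneracy.

\subsection{About this Paper}
We describe a model by two integers: the number $s$ of bounded derivatives of $\theta$ in $u$, and the order $p$ of degeneracy of the threshold. The three cases of \cite{ACV} correspond to $s=1$ and $p=1,2,\infty$. An \emph{instance} of the model is a choice of a linear term in the cost and of a confidence level. Under the smoothness and convexity assumptions of \S\ref{sec-analysis}, we prove that the minimax MSE has the following orders (Theorem~\ref{th-minimax}).
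\[
\begin{array}{|c|c|c|}\hline
 &\text{worst instance}&\text{average over instances}\\\hline\hline
p=1&n^{-4/5}&n^{-4/5}\\\hline
s<p<\infty&n^{-4p/(6p-1)}&n^{-4p/(6p-s)}\\\hline
s=p\ge2&n^{-4p/(6p-1)}&(\log n/n)^{4/5}\\\hline
s>p&n^{-4p/(6p-1)}&n^{-4/5}\\\hline
p=\infty&n^{-2/3}&n^{-2/3}\\\hline
\end{array}
\]

Take $p=2$. The exponent $8/11$ is optimal already for a fixed polynomial $\theta$ and a scalar noise (Theorem~\ref{th-worst}). With $s=1$, there is a single $\theta$ satisfying (H4) for which it is optimal, up to a logarithmic factor, at \emph{every} instance (Theorem~\ref{th-every}). With $s\ge2$ this can no longer happen, and the exponent $4/5$ is recovered on average.

The problem and the algorithm are set out in \S\ref{sec-analysis}. In \S\ref{sec-estimates} we bound the variance of the FD estimate, and in \S\ref{sec-convergence} we deduce the upper bounds. The lower bounds occupy \S\ref{sec-lower}. In \S\ref{sec-ac} we show that AC can fail on an example where FD converges.

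\section{Analysis of the Problem}\label{sec-analysis}
\subsection{Assumptions}
Let $U=[-1,1]^d$ and $U'=[-2,2]^d$. The noise $\xi$ takes values in a measurable space and has an unknown law $Q$. The function $\theta:(u,\xi)\mapsto\theta(u,\xi)\in\RR$ is known and measurable. Put
\[
Y(u,\xi)=\one\{\theta(u,\xi)\le0\},\qquad P(u)=\EE\,Y(u,\xi).
\]
Let $\TT\subset\RR^{d+1}$ be a compact box with nonempty interior. The instance $\tau=(t,\pi)\in\TT$ is the problem
\begin{equation}\label{eq-pb}
\min_{u\in U}\;J(u)-\scal tu\quad\text{s.t.}\quad P(u)\ge\pi,
\end{equation}
where $J$ is known. Its Lagrangian is $L(u,\lambda)=J(u)-\scal tu+\lambda(\pi-P(u))$.

Fix $K\ge2$, an integer $s\ge1$ and $p\in\{1,2,\dots,\infty\}$, and let $X=U\times[0,K]$. We call $(J,\theta,Q)$ \emph{admissible} if the following hold.
\begin{description}
\item[(A1)] For every $\xi$, $\theta(\cdot,\xi)\in C^s(U')$, and its partial derivatives of orders $1$ to $s$ are bounded by $K$.
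\item[(A2)] $Q\{|\theta(u,\xi)|\le\eta\}\le K\eta^{1/p}$ for all $u\in U'$ and $\eta>0$.
\item[(A3)] $P\in C^3(U')$ and $J\in C^2(U)$, and their derivatives up to these orders are bounded by $K$.
\item[(A4)] For $\lambda\in[0,K]$, the function $J-\lambda P$ is $(1/K)$-strongly convex on $U$. For each $\tau\in\TT$ there is $x^\sharp=(u^\sharp,\lambda^\sharp)\in X$, at distance at least $1/K$ from the boundary of $X$, with
\[
\nabla J(u^\sharp)-t=\lambda^\sharp\nabla P(u^\sharp),\qquad P(u^\sharp)=\pi,\qquad|\nabla P(u^\sharp)|\ge1/K.
\]
\end{description}
For $p=1$ and $p=2$, (A2) is the uniform version of the estimate that \cite{ACV} draws from (H3) and (H4). For $p=\infty$ it is void.

Under (A4), $u^\sharp$ is the unique solution of \eqref{eq-pb} and $\lambda^\sharp$ is its unique multiplier. The map $\tau\mapsto x^\sharp$ has a compact graph, so it is continuous.

The letter $C$ and the symbols $\lesssim$, $\asymp$, $\mathrm O(\cdot)$ involve constants that depend only on $d,s,p,K,\TT$ and on the fixed tuning parameters of the algorithms.

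\subsection{The Algorithm}
Let $Z$ be uniform on $[-1,1]^d$ and independent of $\xi$, and let $\one_j$ be the $j$-th coordinate vector. For $u\in U$ and $0<c\le1/2$, define the vector $\widetilde G_c(u,\xi,Z)$ by its components
\begin{equation}\label{eq-fd}
\frac{Y(u+cZ+c\one_j,\xi)-Y(u+cZ-c\one_j,\xi)}{2c},\qquad j=1,\dots,d.
\end{equation}
Starting from any $x^1=(u^1,\lambda^1)\in X$, with independent pairs $(\xi^k,Z^k)$ and $\varepsilon_k=\gamma/k$, set
\begin{subequations}\label{eq-ah}
\begin{align}
u^{k+1}&=\Pi_U\Big(u^k-\varepsilon_k\big(\nabla J(u^k)-t-\lambda^k\widetilde G_{c_k}(u^k,\xi^k,Z^k)\big)\Big),\\
\lambda^{k+1}&=\Pi_{[0,K]}\Big(\lambda^k+\varepsilon_k\big(\pi-Y(u^k,\xi^k)\big)\Big),
\end{align}
\end{subequations}
where $\Pi$ denotes Euclidean projection. This is the FD algorithm of \cite{ACV} with three changes: the centre of the difference is shifted at random, the multiplier is bounded, and the dual step is evaluated at $u^k$.

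The choice of $c_k$ is governed by one of the two functions
\[
\omax(c)=c^{1/p},\qquad
\oav(c)=\begin{cases}c^{s/p}&\text{if }s<p,\\ c\log(1/c)&\text{if }s=p\ge2,\\ c&\text{otherwise}.\end{cases}
\]
If $\omega(c)=c^\kappa$, we take $c_k=\frac12k^{-1/(6-\kappa)}$. If $\omega(c)=c\log(1/c)$, we take $c_k=\frac12\big(k^{-1}\log(k+1)\big)^{1/5}$. In all cases
\begin{equation}\label{eq-ck}
k^{-1/5}\lesssim c_k\le\tfrac12,\qquad \omega(c_k)\asymp k\,c_k^6,\qquad c_{k+1}^4\ge(1-1/k)\,c_k^4 .
\end{equation}
The two columns of the table in the introduction are the orders of $c_n^4$ for $\omega=\omax$ and for $\omega=\oav$.

\section{Bias and Variance of the Gradient Estimate}\label{sec-estimates}
By (A3), Taylor's formula and $\EE Z=0$,
\begin{equation}\label{eq-bias}
\EE\,\widetilde G_c(u,\xi,Z)=\EE\,\nabla P(u+cZ)+\mathrm O(c^2)=\nabla P(u)+\mathrm O(c^2).
\end{equation}
For $y\in[-3/2,3/2]^d$ let
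\[
\chi_c(y)=\sum_{j=1}^dQ\{Y(y+c\one_j,\xi)\ne Y(y-c\one_j,\xi)\},
\]
and let $\chi_c=0$ elsewhere. Then
\begin{equation}\label{eq-var}
\EE\,|\widetilde G_c(u,\xi,Z)|^2=\frac{1}{4c^2}\,\EE\,\chi_c(u+cZ).
\end{equation}

The first bound in the next lemma is the one used in \cite{ACV}. The second says that it cannot be attained at most points when $s>1$ and $1<p<\infty$. The reason is that a smooth function with many zeros in a short interval must be very small there. This idea is familiar from quantitative Sard theory \cite{Yomdin} and from the study of roots of smooth functions \cite{GG}.

\begin{lemma}\label{lem-cross}
Under \emph{(A1)} and \emph{(A2)}, for $0<c\le1/2$,
\[
\sup\chi_c\lesssim\omax(c),\qquad\int\chi_c(y)\,dy\lesssim\oav(c).
\]
\end{lemma}
\begin{proof}
If $Y(\cdot,\xi)$ differs at the two points $y\pm c\one_j$, then $\theta(\cdot,\xi)$ vanishes somewhere between them. Hence $|\theta(y,\xi)|\le Kc$, and (A2) gives the first bound. It implies the second when $p=1$ or $p=\infty$.

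Let $2\le p<\infty$. Fix $j$ and all coordinates of $y$ except the $j$-th, and regard $\theta(\cdot,\xi)$ as a function on $[-2,2]$. Bisect this interval repeatedly into closed intervals, and stop at the length $\ell_0\in[c,2c)$. Call one of these intervals, of length $\ell$, \emph{flat} if $|\theta|\le K\ell^s$ at its midpoint. Let $N_\ell$ be the number of flat intervals of length $\ell$. By (A2),
\[
\EE N_\ell\lesssim\ell^{s/p-1}.
\]

If an interval contains $s$ distinct zeros, the remainder formula of polynomial interpolation gives $|\theta|\le K\ell^s/s!$ on it. So an interval that is not flat contains at most $s-1$ zeros.

Given a zero, follow a nested chain of intervals containing it. Either the chain ends in a flat interval of length $\ell_0$, or it has a first member that is not flat. That member is $[-2,2]$ or one half of a flat interval. The points within distance $c$ of a zero therefore form a set of length at most
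\[
(\ell_0+2c)N_{\ell_0}+2c(s-1)\Big(1+2\sum_{\ell>\ell_0}N_\ell\Big).
\]
This set contains every point at which the two values of $Y$ differ. The expectation of the displayed quantity is at most $Cc\big(1+\sum_{\ell\ge\ell_0}\ell^{s/p-1}\big)\lesssim\oav(c)$, the sum being over the lengths that occur. It remains to integrate over the other coordinates and to sum over $j$.
\end{proof}

\section{Convergence Analysis}\label{sec-convergence}
\subsection{A Lyapunov Function}
Write \eqref{eq-ah} as $x^{k+1}=\Pi_X(x^k-\varepsilon_k\psi^k)$. The exact vector field is
\[
\Psi(x)=(\Psi_u,\Psi_\lambda)=\big(\nabla J(u)-t-\lambda\nabla P(u),\;P(u)-\pi\big).
\]
It is not strongly monotone in $\lambda$. As is usual for primal-dual dynamics \cite{QL}, we add a cross term to the squared distance. With $e=(e_u,e_\lambda)=x-x^\sharp$ and $g=\nabla P(u^\sharp)$, let
\[
V(e)=|e|^2-2\delta\,e_\lambda\scal g{e_u}.
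\]

\begin{lemma}\label{lem-lyap}
Under \emph{(A3)} and \emph{(A4)}, there are $\delta,\mu>0$, depending only on $d$ and $K$, such that $\frac12|e|^2\le V(e)\le2|e|^2$ for all $e$, and
\begin{align*}
\scal{\nabla V(x-x^\sharp)}{\Psi(x)}&\ge2\mu\,|x-x^\sharp|^2&&(x\in X),\\
V(\Pi_Xy-x^\sharp)&\le V(y-x^\sharp)&&(y\in\RR^{d+1}).
\end{align*}
\end{lemma}
\begin{proof}
The first assertion holds for small $\delta$. Strong convexity of $L(\cdot,\lambda)$ and of $L(\cdot,\lambda^\sharp)$, together with $L(u^\sharp,\lambda)=L(u^\sharp,\lambda^\sharp)$, gives
\[
\scal e{\Psi(x)}\ge L(u,\lambda^\sharp)-L(u^\sharp,\lambda)+\frac{|e_u|^2}{2K}\ge\frac{|e_u|^2}K .
\]
On $X$ we have $\Psi_u=-e_\lambda g+\mathrm O(|e_u|)$ and $\Psi_\lambda=\mathrm O(|e_u|)$. Therefore
\begin{align*}
\tfrac12\scal{\nabla V(e)}{\Psi}&=\scal e\Psi-\delta e_\lambda\scal g{\Psi_u}-\delta\Psi_\lambda\scal g{e_u}\\
&\ge\frac{|e_u|^2}K+\frac{\delta e_\lambda^2}{K^2}-C\delta\big(|e_u||e_\lambda|+|e_u|^2\big).
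\end{align*}
For small $\delta$, Young's inequality yields the second assertion.

For the third, put $e=\Pi_Xy-x^\sharp$ and $\nu=y-\Pi_Xy$. The ball of radius $1/K$ about $x^\sharp$ lies in $X$, and $\nu$ is normal to $X$ at $\Pi_Xy$. Hence $\scal\nu e\ge|\nu|/K$. Since $|e|\le C$,
\[
V(e+\nu)-V(e)\ge2|\nu|/K+|\nu|^2-C\delta\big(|\nu|+|\nu|^2\big),
\]
which is nonnegative for small $\delta$.
\end{proof}

\subsection{Convergence Rate}
\begin{theorem}\label{th-upper}
Let $(J,\theta,Q)$ be admissible and let $\gamma\ge4/\mu$. If $c_k$ is tuned to $\omax$, algorithm \eqref{eq-ah} satisfies
\[
\sup_{\tau\in\TT}\EE\,|x^k-x^\sharp|^2\lesssim c_k^4 .
\]
If $c_k$ is tuned to $\oav$, it satisfies
\[
\frac1{|\TT|}\int_\TT\EE\,|x^k-x^\sharp|^2\,d\tau\lesssim c_k^4 .
\]
\end{theorem}
\begin{proof}
Let $e^k=x^k-x^\sharp$, and let $\Field^k$ be the history before step $k$. Let $\bar\chi_c(u)$ be the mean of $\chi_c$ over the cube $u+[-2c,2c]^d$. If $|u-u^\sharp|\le c$, then $\EE\chi_c(u+cZ)\le2^d\bar\chi_c(u^\sharp)$. Otherwise $\chi_c\le d\le d|u-u^\sharp|^2/c^2$. Thus \eqref{eq-bias} and \eqref{eq-var} give
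\begin{align*}
\EE(\psi^k\mid\Field^k)&=\Psi(x^k)+\mathrm O(c_k^2),\\
\EE(|\psi^k|^2\mid\Field^k)&\lesssim1+c_k^{-2}\bar\chi_{c_k}(u^\sharp)+c_k^{-4}|e^k|^2 .
\end{align*}

By Lemma~\ref{lem-lyap}, and because $V$ is a quadratic form,
\[
V(e^{k+1})\le V(e^k)-\varepsilon_k\scal{\nabla V(e^k)}{\psi^k}+\varepsilon_k^2V(\psi^k).
\]
Take conditional expectations. The main term contributes at most $-2\mu\varepsilon_k|e^k|^2$. The bias contributes at most $C\varepsilon_kc_k^2|e^k|\le\frac\mu2\varepsilon_k|e^k|^2+C'\varepsilon_kc_k^4$. Also $\varepsilon_kc_k^{-4}\lesssim k^{-1/5}$ by \eqref{eq-ck}, so the term $C\varepsilon_k^2c_k^{-4}|e^k|^2$ is at most $\frac\mu2\varepsilon_k|e^k|^2$ for $k\ge k_1$, where $k_1\ge2$ is a constant. Since $\mu\varepsilon_k|e^k|^2\ge2V(e^k)/k$, we get for $k\ge k_1$
\begin{equation}\label{eq-rec}
\EE V(e^{k+1})\le\Big(1-\frac2k\Big)\EE V(e^k)+\frac{Cc_k^4}{k}+\frac C{k^2}\Big(1+\frac{\bar\chi_{c_k}(u^\sharp)}{c_k^2}\Big).
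\end{equation}

Lemma~\ref{lem-cross} bounds $\bar\chi_c(u^\sharp)$ by $C\omax(c)$. To bound its average, note that $\tau=\Phi(x^\sharp(\tau))$ for the Lipschitz map
\[
\Phi(u,\lambda)=\big(\nabla J(u)-\lambda\nabla P(u),\;P(u)\big).
\]
For a Borel set $E\subset U$, the set $\{\tau:u^\sharp(\tau)\in E\}$ lies in $\Phi(E\times[0,K])$, so its volume is at most $C|E|$. Consequently
\[
\int_\TT\bar\chi_c(u^\sharp(\tau))\,d\tau\lesssim\int_U\bar\chi_c\le\int\chi_c\lesssim\oav(c).
\]

Let $m_k$ be the supremum or the average of $\EE V(e^k)$ over $\TT$, according to the case. Using $\omega(c)\gtrsim c^2$ and \eqref{eq-ck}, we obtain from \eqref{eq-rec}
\[
m_{k+1}\le(1-2/k)\,m_k+Cc_k^4/k .
\]
Choose $M\ge C$ with $m_k\le Mc_k^4$ for $k\le k_1$, which is possible because $X$ is bounded. If $m_k\le Mc_k^4$ and $k\ge k_1$, then $m_{k+1}\le M(1-1/k)c_k^4\le Mc_{k+1}^4$. The theorem follows by induction.
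\end{proof}

\section{Lower Bounds}\label{sec-lower}
An \emph{estimator} $\hat u$ is any measurable function of $\tau$, of $n$ independent samples of $\xi$ and of an independent random seed. It may depend on $J$ and $\theta$ in any way. In particular it may evaluate $\theta$ and its derivatives as often as it likes. Its risk is
\[
\mathcal R(\hat u;Q,\tau)=\EE_Q\,|\hat u-u^\sharp(Q,\tau)|^2 .
\]
Throughout this section $d\ge2$, $K$ is at least a constant $K_0(d,s,p)$, $n$ is large, and
\begin{equation}\label{eq-T}
\TT=\big\{t_2\in[-2,-1],\;\;|t_j|\le\tfrac12\ \ (j\ne2),\;\;\pi\in[0.45,0.55]\big\}.
\end{equation}

\subsection{General Construction}
Write $u=(v,w,u_3,\dots,u_d)$ and take $J(u)=|u|^2/2$. The noise is $\xi=(\xi_1,\zeta)$. Under a reference law $Q_0$, with expectation $\EE_0$, the variable $\xi_1$ is uniform on $[-5,5]$ and independent of $\zeta$. All our examples have the form
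\begin{equation}\label{eq-frame}
\theta(u,\xi)=(\xi_1-w)\,B(v,\xi),
\end{equation}
where $B$ is even in $\xi_1$, $B\ge1$ for $|\xi_1|\le3$, and $Q_0\{B(v,\xi)=0\}=0$ for each $v$.

On $\{|\xi_1|\le3\}$, the system is safe exactly when $\xi_1\le w$. On $\{|\xi_1|>3\}$, the reflection $\xi_1\mapsto-\xi_1$ reverses the sign of $\theta$, so half of this event is safe. Under $Q_0$ we thus have $P(u)=(w+5)/10$, however singular $B$ may be.

Let $f$ satisfy $|f|\le1/2$, $\EE_0f=0$, and $f=0$ on $\{\xi_1\le3\}$. Under the law $Q_f=(1+f)Q_0$,
\begin{equation}\label{eq-D}
P(u)=\frac{w+5}{10}+D_f(v),\qquad D_f(v)=\EE_0\big(f\,\one\{B(v,\xi)<0\}\big).
\end{equation}
We call $f$ a \emph{$c$-perturbation} if moreover $D_f\in C^3([-2,2])$ and $|D_f^{(i)}|\le C_0c^{3-i}$ for $0\le i\le3$. Here $C_0$ is a constant that depends only on $s$ and $p$.

\begin{lemma}\label{lem-two}
Suppose that $\theta$ has the form \eqref{eq-frame} and that $(\theta,Q_0)$ satisfies \emph{(A1)} and \emph{(A2)} with a constant depending only on $s$ and $p$. For small $c$, every $c$-perturbation $f$ gives an admissible triple $(J,\theta,Q_f)$. If two $c$-perturbations and an instance $\tau\in\TT$ satisfy
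\[
n\,\EE_0(f_1-f_2)^2\le C,\qquad|D_{f_1}'(t_1)-D_{f_2}'(t_1)|\ge c^2/8,
\]
then every estimator has $\mathcal R(\hat u;Q_{f_1},\tau)+\mathcal R(\hat u;Q_{f_2},\tau)\gtrsim c^4$.
\end{lemma}
\begin{proof}
Assumption (A2) follows from $Q_f\le\frac32Q_0$, and (A3) from \eqref{eq-D}. For $\lambda\le K$, the Hessian of $J-\lambda P$ is the identity plus $\mathrm O(c)$. Put $\lambda_0=10(10\pi-5-t_2)\in[5,25]$. The equations in (A4) read $u_j=t_j$ for $j\ge3$ and
\[
w=10\pi-5-10D_f(v),\qquad\lambda=\lambda_0-100D_f(v),\qquad v=t_1+\lambda D_f'(v).
\]
After substitution of $\lambda$, the last equation is a fixed point equation for a contraction of $[t_1-\frac14,t_1+\frac14]$. Its solution is $t_1+\mathrm O(c^2)$, and hence
\begin{equation}\label{eq-vsharp}
v^\sharp=t_1+\lambda_0D_f'(t_1)+\mathrm O(c^3).
\end{equation}
The point $x^\sharp$ stays away from the boundary of $X$, and $|\nabla P|\ge1/10$. This proves (A4).

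By \eqref{eq-vsharp}, the solutions under the two laws are at a distance $\Delta\ge c^2/2$. We now use Le Cam's two-point argument. The sum of the squared distances from $\hat u$ to the two solutions is at least $\Delta^2/2$. For any two laws one has \cite[Lemma~2.6]{Tsybakov}
\[
\int\min\big(dQ_{f_1}^{\otimes n},dQ_{f_2}^{\otimes n}\big)\ge\tfrac12\exp\big(-n\,\mathrm{KL}(Q_{f_1},Q_{f_2})\big),
\]
where KL is the Kullback-Leibler divergence. It is at most the $\chi^2$ divergence, which here is at most $2\EE_0(f_1-f_2)^2$. The sum of the two risks is thus at least $\frac14e^{-2C}\Delta^2$.
\end{proof}

\subsection{A Polynomial Example}\label{sec-poly}
Let $p<\infty$ and consider
\begin{equation}\label{eq-B}
B(v,\xi)=(16-\xi_1^2)^p-\Gamma(v,\zeta),\qquad|\Gamma|\le3 .
\end{equation}
We check (A2) under $Q_0$. If $|\xi_1|\le3$, then $B\ge4$ and $|\theta|\ge|\xi_1-w|$. If $|\xi_1|>3$, then $|\theta|\ge|B|$. There the variable $y=16-\xi_1^2$ has a derivative of modulus at least $6$, and the set $\{y:|y^p-\Gamma|\le\eta\}$ has length $\mathrm O(\eta^{1/p})$, uniformly in $\Gamma$. This proves (A2).

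At a zero of $\theta(u,\cdot)$, the derivative in $\xi_1$ is nonzero unless $p\ge2$ and $\xi_1=\pm4$. In that case the $p$-th derivative is nonzero. So, when $\Gamma$ is smooth in $\zeta$, the hypothesis (H3) of \cite{ACV} holds literally for $p=1$, and (H4) holds literally for $p=2$.

Fix a smooth function $\varphi$ with compact support in $(1/2,4)$ such that $\varphi(z)=z-2$ on $[1,3]$. For $0<a\le1$ define
\[
f_{a,c}(\xi_1)=-10\,c^3\,\frac d{d\xi_1}\,\varphi\Big(\frac{(16-\xi_1^2)^p}a\Big)\quad\text{for }3<\xi_1<4,
\]
and $f_{a,c}=0$ elsewhere. On $(3,4)$ the argument of $\varphi$ decreases from $7^p/a>4$ to $0$. Direct integration gives, for every real $z\le3$,
\begin{equation}\label{eq-inv}
\EE_0f_{a,c}=0,\qquad\EE_0\big(f_{a,c}\,\one\{(16-\xi_1^2)^p<z\}\big)=c^3\varphi(z/a).
\end{equation}
The support of $f_{a,c}$ lies in $\{0<y\le(4a)^{1/p}\}$, so
\begin{equation}\label{eq-size}
|f_{a,c}|\lesssim c^3a^{-1/p},\qquad\EE_0f_{a,c}^2\lesssim c^6a^{-1/p}.
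\end{equation}

\begin{theorem}\label{th-worst}
Let $p<\infty$, let $s$ be arbitrary, let $\xi\in[-5,5]$ be scalar, and take
\begin{equation}\label{eq-poly}
\theta(u,\xi)=(\xi-w)\big((16-\xi^2)^p-v\big).
\end{equation}
For each large $n$ there are an instance $\tau\in\TT$ and two admissible laws such that every estimator has a risk at least $C^{-1}n^{-4p/(6p-1)}$ under one of them.
\end{theorem}
\begin{proof}
This is \eqref{eq-B} with $\Gamma=v$, and (A1) holds for every $s$. Let $c=n^{-p/(6p-1)}$ and $f=f_{c,c}$. By \eqref{eq-inv}, $D_f(v)=c^3\varphi(v/c)$. By \eqref{eq-size}, $f$ is a $c$-perturbation with $n\EE_0f^2\lesssim nc^{6-1/p}=1$. Since $D_f'(2c)=c^2$, Lemma~\ref{lem-two} applies to the pair $(0,f)$ at any instance with $t_1=2c$.
\end{proof}

\begin{remark}
The two densities are smooth on $[-5,5]$ and lie between $1/20$ and $3/20$. The $i$-th derivative of $f_{c,c}$ is $\mathrm O(c^{3-(i+1)/p})$, so their derivatives up to order $3p-1$ are bounded uniformly in $n$. For $p=2$, knowing a bound on five derivatives of the density would thus not improve on $n^{-8/11}$.
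\end{remark}

\subsection{An Example in Which Every Instance Is Hard}
In Theorem~\ref{th-worst} the hard instances are close to the degenerate point $v=0$. One might hope that degeneracy is always confined in this way. The next result shows otherwise.

\begin{theorem}\label{th-every}
Let $s<p<\infty$. There is a function $\theta$, independent of $n$ and infinitely differentiable in $\xi\in[-5,5]\times[0,1]$, with the following property. For each large $n$ there are three admissible laws $Q_0,Q_1,Q_2$ such that, for every estimator and \emph{every} $\tau\in\TT$,
\[
\sum_{i=0}^2\mathcal R(\hat u;Q_i,\tau)\gtrsim\big(n\log^2n\big)^{-4p/(6p-s)} .
\]
For $s=1$ and $p=2$, this $\theta$ satisfies \emph{(H4)} and the exponent is $8/11$.
\end{theorem}
\begin{proof}
Let $\zeta$ be uniform on $[0,1]$. Let $\varrho$ be smooth, with values in $[0,1]$ and compact support in $(0,1)$, and equal to $1$ on $[\frac14,\frac34]$. In \eqref{eq-B} take
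\[
\Gamma(v,\zeta)=\sum_{j\ge1}\varrho\big(j(j+1)\zeta-j\big)\,2^{-js}\big(2+\sin(2^jv)\big).
\]
The $j$-th term vanishes unless $1/(j+1)<\zeta<1/j$. Hence $0\le\Gamma\le3/2$, and the derivatives in $v$ of orders up to $s$ are bounded by $1$. Each derivative in $\zeta$ costs only a factor $\mathrm O(j^2)$, so $\Gamma$ is smooth in $\zeta$. Thus (A1) holds, and (A2) and (H4) were checked in \S\ref{sec-poly}.

The $j$-th cutoff equals $1$ on an interval $W_j$ of length $1/(2j(j+1))$. Put
\[
f_j(\xi)=f_{a,c}(\xi_1)\,\frac{\one\{\zeta\in W_j\}}{|W_j|},\qquad c=2^{-j},\quad a=c^s .
\]
On $W_j$ we have $\Gamma/a=2+\sin(2^jv)\in[1,3]$. By \eqref{eq-inv} and \eqref{eq-size},
\[
D_{f_j}(v)=2^{-3j}\sin(2^jv),\qquad|f_j|\lesssim j^22^{-j(3-s/p)},\qquad\EE_0f_j^2\lesssim j^22^{-j(6-s/p)} .
\]

Let $j$ be the least positive integer with $nj^22^{-j(6-s/p)}\le1$. Then $c=2^{-j}\asymp(n\log^2n)^{-p/(6p-s)}$. Both $f_j$ and $f_{j+1}$ are $c$-perturbations with second moment $\mathrm O(1/n)$. Let $Q_1$ and $Q_2$ be the corresponding laws.

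For every real $z$ one has $\max(|\cos z|,|\cos2z|)\ge1/2$. Hence, for every $t_1$, one of $|D_{f_j}'(t_1)|$ and $|D_{f_{j+1}}'(t_1)|$ is at least $c^2/8$. Apply Lemma~\ref{lem-two} to that perturbation and to $f=0$.
\end{proof}

\subsection{The Exact Minimax Orders}
Define
\begin{align*}
R_n^{\max}&=\sup_{J,\theta}\;\inf_{\hat u}\;\sup_Q\;\sup_{\tau\in\TT}\mathcal R(\hat u;Q,\tau),\\
R_n^{\mathrm{av}}&=\sup_{J,\theta}\;\inf_{\hat u}\;\sup_Q\;\frac1{|\TT|}\int_\TT\mathcal R(\hat u;Q,\tau)\,d\tau,
\end{align*}
where the suprema are restricted to admissible triples, on any noise space. The estimator is chosen after $J$ and $\theta$.

\begin{theorem}\label{th-minimax}
Let $d\ge2$, let $\TT$ be the box \eqref{eq-T}, and let $K\ge K_0(d,s,p)$. As $n\to\infty$,
\[
R_n^{\max}\asymp n^{-4/(6-1/p)},\qquad
R_n^{\mathrm{av}}\asymp\begin{cases}n^{-4/(6-s/p)}&\text{if }s<p,\\(\log n/n)^{4/5}&\text{if }s=p\ge2,\\n^{-4/5}&\text{otherwise}.\end{cases}
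\]
Algorithm \eqref{eq-ah}, tuned as in Theorem~\ref{th-upper}, attains these orders.
\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{th-upper}. For $p<\infty$, the lower bound on $R_n^{\max}$ is Theorem~\ref{th-worst}. For $p=\infty$, it follows from that on $R_n^{\mathrm{av}}$. It remains to bound $R_n^{\mathrm{av}}$ from below.

\emph{Scales.} For $c=2^{-N}$ put
\[
\LL=\begin{cases}\{c\}&\text{if }s<p,\\\{1,\frac12,\dots,2^{-N}\}&\text{if }s=p\ge2,\\\{1\}&\text{otherwise},\end{cases}
\qquad\sigma=\sum_{\ell\in\LL}\ell^{s/p-1}.
\]
Then $\sigma\ge1$ and $c\sigma\asymp\oav(c)$. Take the least $N\ge1$ with $nc^5\le\sigma$. Then $nc^6\asymp\oav(c)$, so $c^4$ has the order claimed for $R_n^{\mathrm{av}}$.

\emph{The model.} The variable $\zeta$ consists of a label and of independent uniform variables $\zeta_m\in[0,1]$, $m\in\mathbb Z$, of which only finitely many matter. The label equals $(\ell,j)\in\LL\times\{0,1,2,3\}$ with probability $\ell^{s/p}/8$. These probabilities add up to at most $1$, and the label is blank with the remaining probability. Given the label $(\ell,j)$, define windows and crossing points by
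\[
W_m=\ell\,[4m+j,\;4m+j+1],\qquad T_m=\ell\,(4m+j+\zeta_m)\in W_m .
\]
Let $\varrho\ge0$ be smooth, equal to $1$ on $[-1,2]$ and to $0$ outside $(-2,3)$, with $\sum_m\varrho(\cdot-4m)=1$. Put
\[
b(v)=\ell^{s}\sum_m(-1)^m\,\varrho\Big(\frac v\ell-4m-j\Big)\,\frac{v-T_m}\ell .
\]
In \eqref{eq-frame}, take $B=1$ if $|\xi_1|\le3$ or if the label is blank, and $B=b(v)$ otherwise.

The derivatives of $b$ of order $i\le s$ are $\mathrm O(\ell^{s-i})$, so (A1) holds. Within distance $\ell$ of $W_m$ we have $b(v)=(-1)^m\ell^{s-1}(v-T_m)$. In the remaining gap between $W_m$ and $W_{m+1}$, the two active terms both have the sign $(-1)^m$, and $|b|\ge\ell^s$. This has two consequences. First, the sign of $b(v)$ does not depend on $T_m$ unless $v\in W_m$. Second, given the label, $|b(v)|\le\eta$ has probability at most $\min(1,2\eta/\ell^s)$. For $\eta<1$ we get
\[
Q_0\{|\theta|\le\eta\}\le\eta+\sum_{\ell\in\LL}\ell^{s/p}\min(1,2\eta/\ell^s).
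\]
Each term of the sum is at most $(2\eta)^{1/p}$. When $s=p\ge2$, the terms decay geometrically on both sides of $\ell^s=\eta$. So (A2) holds in all cases, with a constant independent of $N$.

\emph{The perturbations.} Divide $[-\frac12,\frac12]$ into the $1/c$ cells $I_i=c\,[i,i+1]$. Fix a smooth $\varphi_0$ with compact support in $(0,1)$ and with $\varphi_0'=1$ on $[\frac13,\frac23]$. Put $g_i(v)=c^3\varphi_0(v/c-i)$.

For each $\ell\in\LL$ there is exactly one pair $(j,m)$ whose window contains $I_i$. On the event that $\xi_1>3$ and that the label is this $(\ell,j)$, put
\[
f_i=\frac{40}\sigma\,(-1)^{m+1}g_i'(T_m),
\]
and put $f_i=0$ off these events. Then $\EE_0f_i=0$. Conditionally on such a label,
\[
\EE_0\big((-1)^{m+1}g_i'(T_m)\,\one\{b(v)<0\}\big)=g_i(v)/\ell\qquad\text{for all }v .
\]
Indeed, for $v\in W_m$ the event $\{b(v)<0\}$ is $\{T_m>v\}$ if $m$ is even and $\{T_m<v\}$ if $m$ is odd, and one integrates $g_i'$. For $v\notin W_m$ both sides vanish. Since $Q_0\{\xi_1>3\}=1/5$,
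\[
D_{f_i}=\frac15\sum_{\ell\in\LL}\frac{\ell^{s/p}}8\,\frac{40}\sigma\,\frac{g_i}\ell=g_i,\qquad
\EE_0f_i^2=\frac{40}\sigma\int(g_i')^2\lesssim\frac{c^5}\sigma\le\frac1n .
\]

\emph{Averaging.} We conclude by Assouad's argument. For $\beta\in\{0,1\}^{1/c}$ let $f_\beta=\sum_i\beta_if_i$. Each $f_i$ is $\mathrm O(c^2)$, so $|f_\beta|\lesssim c$. The $g_i$ have disjoint supports, so $f_\beta$ is a $c$-perturbation.

If $t_1$ lies in the middle third of $I_i$, changing $\beta_i$ changes $D_{f_\beta}'(t_1)$ by $c^2$. Pair each $\beta$ with the vector obtained by this change. Lemma~\ref{lem-two} shows that the mean over $\beta$ of $\mathcal R(\hat u;Q_{f_\beta},\tau)$ is at least $C^{-1}c^4$. Such instances fill one third of $\TT$. Hence, for some $\beta$, the average risk over $\TT$ is at least $C^{-1}c^4/3$.
\end{proof}

\begin{remark}
The function $\theta$ in this last proof depends on $n$ and is only measurable in $\xi$, as the definition of $R_n^{\mathrm{av}}$ allows. Theorem~\ref{th-every} gives the same exponent for $s<p<\infty$ with a fixed function that is smooth in $\xi$.
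\end{remark}

\section{Comparison with the AC Method}\label{sec-ac}
The lower bounds already show that AC cannot improve on the worst-case order of FD under our assumptions. We now show that it may fail to converge. It is known that smoothed gradients can blow up at a degenerate zero \cite[Example~12]{KOW}, but in that example the exact expectation is itself not differentiable. In ours it is affine, and the solution is far from the degenerate point.

Take $d=2$, the function \eqref{eq-poly} with $p=2$, and $\xi$ uniform on $[-5,5]$, so that $P(u)=(w+5)/10$. With $t=(\frac12,-1)$ and $\pi=0.55$, the solution is
\[
v^\sharp=w^\sharp=\tfrac12,\qquad\lambda^\sharp=15 .
\]
By Theorem~\ref{th-upper}, algorithm \eqref{eq-ah} converges to it from every starting point in $X$, with an MSE of $\mathrm O(k^{-8/11})$.

Let $h$ be a continuous even probability density supported in $[-1,1]$. This includes the kernel $\frac34(1-x^2)_+$ recommended in \cite{ACV}. The AC estimate is
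\[
\widehat G_r(u,\xi)=(\widehat G_v,\widehat G_w)=-\frac1r\,h\Big(\frac\theta r\Big)\nabla_u\theta=\frac1r\,h\Big(\frac\theta r\Big)\big(\xi-w,\;B\big).
\]
With $\varepsilon_k=\gamma/k$ and $r_k=ak^{-1/5}$, the AC algorithm of \cite{ACV} is
\begin{subequations}\label{eq-ac}
\begin{align}
u^{k+1}&=\Pi_U\Big(u^k-\varepsilon_k\big(u^k-t-\lambda^k\widehat G_{r_k}(u^k,\xi^k)\big)\Big),\\
\lambda^{k+1}&=\max\Big(0,\;\lambda^k+\varepsilon_k\big(\pi-\widehat P(u^{k+1},\xi^k)\big)\Big).
\end{align}
\end{subequations}
Here $\widehat P$ is either $Y$ or its smoothed version $\int_{\theta/r_k}^\infty h$.

\begin{theorem}\label{th-ac}
For all $\gamma,a,\eta>0$, the following holds when $k_0$ is large enough. If \eqref{eq-ac} is started at index $k_0$ from $(v,w^\sharp,\lambda^\sharp)$ with any $v\in[-1,0]$, then $\limsup_kv^k\le0$ with probability at least $1-\eta$. In particular, on this event $u^k$ does not converge to $u^\sharp$.
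\end{theorem}
\begin{proof}
Let $y^k=(w^k-\frac12,\lambda^k-15)$, and let $S$ be the first index with $|y^k|>1/4$. For $k<S$ we have $w^k\in[\frac14,\frac34]$ and $\lambda^k\in[14,16]$, and the step is $\mathrm O(\varepsilon_k/r_k)$. For large $k_0$, the projections therefore do not act on $w$ or $\lambda$ at these steps.

\emph{The variables $w$ and $\lambda$ stay in place.} On $\{|\xi|\le3\}$, $h(\theta/r)\ne0$ forces $|\xi-w|\le r$, and there $\theta'_\xi=B\,(1+\mathrm O(r))$. After the change of variable $\xi\mapsto\theta/r$, this region contributes $1/10+\mathrm O(r)$ to $\EE\widehat G_w$. On $\{|\xi|>3\}$, $h(\theta/r)\ne0$ forces $|B|\le r$. So $\widehat G_w$ is bounded there, and by (A2) it is nonzero with probability $\mathrm O(r^{1/2})$. Thus $\EE\widehat G_w=1/10+\mathrm O(r^{1/2})$.

Next, $\widehat P(u^{k+1},\xi^k)$ differs from $Y(u^k,\xi^k)$ only if $|\theta(u^k,\xi^k)|\le r_k+C\varepsilon_k/r_k\le2r_k$. This has conditional probability $\mathrm O(r_k^{1/2})$. For $k<S$ we obtain
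\[
\EE(y^{k+1}-y^k\mid\Field^k)=\varepsilon_k\big(-y_1^k+y_2^k/10,\;-y_1^k/10\big)+\mathrm O(\varepsilon_kr_k^{1/2}).
\]
The main term has a nonpositive scalar product with $y^k$. Since $y^{k_0}=0$, for all $k$
\[
\EE\,|y^{k\wedge S}|^2\lesssim\sum_{i\ge k_0}\big(\varepsilon_ir_i^{1/2}+\varepsilon_i^2r_i^{-2}\big).
\]
The series converges, so the probability that $S<\infty$ tends to $0$ as $k_0\to\infty$.

\emph{A barrier forms at $v=0$.} Let $v=rz$ with $0\le z\le1$, and let $w\in[\frac14,\frac34]$. The region $|\xi|\le3$ contributes $\mathrm O(r)$ to $\EE\widehat G_v$. Elsewhere, $h(\theta/r)\ne0$ forces $\xi=\pm4+r^{1/2}x$ with $|x|\le1$, and then
\[
\theta/r=(\pm4-w)(64x^2-z)+\mathrm O(r^{1/2}).
\]
Since $h$ is even and uniformly continuous, $r^{1/2}\,\EE\widehat G_v$ converges as $r\to0$, uniformly in $(z,w)$, to the continuous function
\[
H(z,w)=\frac1{10}\sum_\pm(\pm4-w)\int h\big((4\mp w)(64x^2-z)\big)\,dx .
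\]
At $z=0$,
\[
H(0,w)=\frac{\sqrt{4-w}-\sqrt{4+w}}{10}\int h(64x^2)\,dx<0 .
\]
Hence there are $z_0\in(0,1]$ and $\delta_0>0$ such that $\EE\widehat G_v\le-\delta_0r^{-1/2}$ for $0\le z\le z_0$, $w\in[\frac14,\frac34]$ and small $r$.

\emph{The barrier is not crossed.} Put $z^k=v^k/r_k$. If $k<S$ and $0\le z^k\le z_0$, the projection does not act on $v$, and
\[
z^{k+1}-z^k=z^k\Big(\frac{r_k}{r_{k+1}}-1\Big)+\frac{\varepsilon_k}{r_{k+1}}\big(\tfrac12-v^k+\lambda^k\widehat G_v\big).
\]
The conditional mean of this increment is at most $C/k+(\varepsilon_k/r_{k+1})(1-14\delta_0r_k^{-1/2})$, which is negative for large $k_0$.

Let $M$ be the martingale that starts from $0$ at index $k_0$ and has the increments
\[
\one\{k<S\}\,\frac{\varepsilon_k\lambda^k}{r_{k+1}}\big(\widehat G_v-\EE(\widehat G_v\mid\Field^k)\big).
\]
They are $\mathrm O(k^{-3/5})$, hence square summable. By Doob's inequality, the event $\{S=\infty,\ \sup|M|\le z_0/4\}$ has probability at least $1-\eta$ for large $k_0$.

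On this event, suppose that $z^k>z_0$ for a first time $k$, and let $i<k$ be the last index with $z^i\le0$. Then $z^{i+1}\le Ci^{-3/5}\le z_0/4$, and $0<z^j\le z_0$ for $i<j<k$. Therefore $z^k\le z^{i+1}+2\sup|M|\le3z_0/4$, a contradiction. So $v^k\le z_0r_k$ for all $k\ge k_0$.
\end{proof}

\begin{remark}
This does not contradict the bias estimate for AC in \cite[\S4.1]{ACV}, whose hypothesis fails at $v=0$: the density of $\theta(u,\xi)$ is unbounded there. When that density is bounded uniformly in $u$, (A2) holds with $p=1$, and under our other assumptions FD also attains $n^{-4/5}$.
\end{remark}

\section{Conclusions}
Under (A1)--(A4), none of the three exponents obtained for finite differences in \cite{ACV} can be improved in the worst case. They measure the information that the samples carry about the solution, and knowledge of the constraint function does not change them. The convolution method is not a remedy, since it can be trapped by a degeneracy that finite differences pass through.

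Improvement is possible on average over instances, and we have determined how much. The exponent $1/p$ of the threshold is replaced by $\min(1,s/p)$, with a logarithm at $s=p\ge2$. When $s=1$, the smoothness assumed in \cite{ACV}, averaging brings no gain.

Our examples rely on singular contributions to $P$ that cancel each other, which is how a degenerate threshold coexists with a smooth probability function. We have not studied the case where $P$ is itself singular, nor the best constants. We also do not know whether the logarithm at $s=p\ge2$ persists for a fixed $\theta$ that is smooth in the noise.

\end{document}
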